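# Multiscale Peer Neighborhood Mechanisms: A Sharp Threshold for Truthful Continuous Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer Neighborhood mechanisms carry the Peer Truth Serum from categorical data to data in $\mathbb R^d$. For continuous belief updates, the existing guarantee is that *some* concentrated update kernel makes honesty optimal, and that kernel must be fitted to the prior and the bins. We show that randomizing the size of the bins makes honesty strictly optimal for *every* kernel in a class with cusped peaks, under every prior. The cusp is necessary: if the peaks are Lipschitz, no mechanism that compares two reports is truthful for the whole class. Our mechanism also tolerates private priors, and it supports Bayes-Nash equilibria with arbitrarily concentrated continuous kernels, which we prove impossible with a fixed bin size.

## 1 Introduction

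A Center that buys data from a crowd usually cannot check what it receives. Peer prediction addresses this by paying each Agent according to how its report compares with that of a Peer. The Peer Truth Serum rewards equal reports, in inverse proportion to their prior probability. Real-valued measurements, however, are almost never equal.

Richardson and Faltings (2024), whom we abbreviate RF, proposed to draw a randomly shifted grid and reward reports that share a bin. Honesty is optimal exactly when an Agent's belief update meets their *Partition-Expected* (PE) condition. Their main theorem on continuous updates (RF, Theorem 4.15) states that for a given grid and prior there exists an arbitrarily concentrated continuous kernel satisfying PE. The kernel is a pyramid whose base is positioned to solve $d$ equations involving the prior and the bins. These equations are necessary, so the guarantee reaches only Agents whose beliefs happen to solve them.

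We remove the equations by drawing the size of the grid at random as well. Our results are as follows.

1. **From one kernel to a whole class.** Suppose the kernel's density relative to the prior falls by about $\omega(r)$ at distance $r$ from the observation, with arbitrary irregularity up to a factor $\kappa$. If $\omega(r)/r\to\infty$ as $r\to0$, one partition space makes all such kernels satisfy PE, for all priors and all widths (Theorem 3.5). For narrow kernels it suffices to change the RF grid with arbitrarily small probability (Theorem 3.6).
2. **Private priors.** Honesty remains exactly optimal for narrow kernels when the Agent's prior differs from the public one (Theorem 4.2).
3. **Bayesian Agents.** Let the prior have a positive continuous density. On the RF grid, no sufficiently concentrated continuous kernel satisfying PE can arise from Bayesian inference (Theorem 4.4). With random bin sizes, such kernels exist at every width (Theorem 4.5).
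4. **Sharpness.** The condition $\omega(r)/r\to\infty$ is necessary for every one-Peer mechanism, whether or not it uses partitions (Theorem 5.1).

### 1.1 Related Work

The mechanism of Miller, Resnick, and Zeckhauser (2005) uses knowledge of the Agents' posteriors. The Peer Truth Serum (Radanovic, Faltings, and Jurca 2016) replaces that knowledge with the *self-predicting* condition: the ratio of posterior to prior is largest at the observation. Frongillo and Witkowski (2016) characterize minimal mechanisms for finitely many signals.

Continuous signals have been handled by requesting forecasts (Radanovic and Faltings 2014), using many tasks (Schoenebeck and Yu 2021), or assuming a parametric family (Chen, Shen, and Zheng 2020; Song et al. 2026). Clinton et al. (2025) obtain exact truthfulness for a known Bayesian model and approximate truthfulness otherwise. The closest work to ours is RF (see also Richardson 2024), from which we take the model, the payment rule, and the PE condition.

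Eliciting the maximizer of a density ratio is a form of eliciting a mode. This is impossible for general densities (Heinrich 2014) and for continuous unimodal ones (Heinrich-Mertsching and Fissler 2022). Our impossibility proof shares the two-step outline of the latter: first show that the payments for two reports agree outside the interval between them, then treat the interval. Their argument approximates flat densities, which our classes exclude, so both steps need different proofs.

Random partitions at many scales, and the bound on the probability that they cut a small ball, are standard tools (Bartal 1996; Arora 1998). Rahimi and Recht (2007) use shifted grids of random size to represent kernels.

## 2 Model

Agents observe samples from a true distribution $\Phi$ on $\mathbb R^d$. The Center publishes a Borel probability measure $R$, the *public prior*. Observations lie in $\operatorname{supp}R$, and reports may be any points of $\mathbb R^d$. We write $|x|=\max_i|x_i|$, and $B(o,r)$ is the closed ball in this norm.

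An Agent who observes $o$ believes that its Peer's observation has law $\pi_o$. As in RF, updates are *additive*:
$$\pi_o=(1-\alpha)\pi+\alpha K_o,\qquad 0<\alpha<1 .$$
Here $\pi$ is the Agent's prior, and the probability measure $K_o$ is the *update kernel*. Except in Section 4.2, $\pi=R$. A kernel is *continuous* if its CDF is continuous.

A *minimal mechanism* pays $\tau(x,y)$, on average over its own randomness, for the report $x$ when the Peer reports $y$. It is *strictly truthful* for $\pi_o$ if $x=o$ is the unique maximizer of $\int\tau(x,y)\,\pi_o(dy)$.

## 3 Multiscale Peer Neighborhood Mechanisms

### 3.1 Partition Spaces

A *partition space* is a random partition of $\mathbb R^d$ into countably many bins, drawn after the reports are made. Let $\beta(x)$ be the bin containing $x$. The Peer Truth Neighborhood Extension (PTNE) of RF pays
$$\mathbf 1\{y\in\beta(x)\}/R(\beta(x)).$$
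We omit a positive factor and a term depending only on $y$, as neither affects incentives. Ratios with $R(\beta(x))=0$ are set to zero, so no assumption on the support of $R$ is needed.

Against a Peer with law $P$, the report $x$ earns in expectation
$$U_P(x)=\mathbb E\left[\frac{P(\beta(x))}{R(\beta(x))}\right].$$
For a bounded function $g\ge0$ we write $U_g$ for $U_{gR}$. An update *satisfies PE* at $o$ if $U_{\pi_o}(o)>U_{\pi_o}(x)$ for all $x\ne o$.

The *regular* partition space of side $s$ is a grid of half-open cubes of side $s$ with a uniformly random shift. After rescaling the coordinates, each regular space of RF is the one of side $1$.

**Definition 3.1.** A *multiscale* partition space consists of sides $1=s_0>s_1>\cdots\to0$ and probabilities $p_j>0$ summing to one. It uses the regular space of side $s_j$ with probability $p_j$. We put $T(r)=\sum_{j:\,s_j\le r}p_j$ and $T_j=T(s_j)$.

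For $\eta\in(0,1)$, the *universal* space $\Psi_\eta$ has
$$s_j=2^{-j^2},\qquad p_0=1-\eta,\qquad p_j=\frac{\eta}{j(j+1)}\quad(j\ge1).$$
Thus $\Psi_\eta$ runs the RF mechanism unchanged with probability $1-\eta$.

### 3.2 Peaked Kernels

We use a quantitative version of the self-predicting condition.

**Definition 3.2.** A *modulus* is a concave increasing bijection $\omega$ of $[0,\infty)$. It is *sharp* if $\omega(r)/r\to\infty$ as $r\to0$.

A modulus is subadditive, and $\omega(r)/r$ is nonincreasing. The modulus $r^\gamma$ is sharp for $0<\gamma<1$. The modulus $r$, which describes a pyramid, is not.

**Definition 3.3.** Let $\kappa\ge1$. A kernel $K_o=gR$ is *$(\omega,\kappa)$-peaked* if there is a continuous convex function $\varphi:[0,\infty)\to[0,\infty)$, tending to zero at infinity, such that
$$\varphi\big(\kappa\,\omega(|y-o|)\big)\le g(y)\le\varphi\big(\omega(|y-o|)\big)\qquad\text{for all }y .$$
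It has *width* $\delta$ if $\varphi$ can be chosen with $\varphi(\omega(\delta))=0$.

The Center does not know $\varphi$. Between the two envelopes, $g$ may be any measurable function, with no symmetry or monotonicity. Peaked kernels are continuous whenever $R$ has a continuous CDF. This includes priors with a density, the case that RF analyze.

The basic example takes $h=\omega(\delta)$ and the envelopes
$$\ell_o(y)=\big(h-\kappa\,\omega(|y-o|)\big)_+,\qquad u_o(y)=\big(h-\omega(|y-o|)\big)_+ .\tag{1}$$
We call a measurable $g$ with $\ell_o\le g\le u_o$ a *$\delta$-spike* at $o$. Since $o\in\operatorname{supp}R$, every spike can be normalized to a peaked kernel of width $\delta$.

### 3.3 Incentive-Compatibility

Consider a lie of size $r$. Bins much smaller than $r$ penalize it by about $\omega(r)$. Bins of side $s>r$ may reward it, but they separate it from the truth with probability only $O(r/s)$. Their expected effect is therefore $O(r\,\omega(s)/s)$, which for a sharp modulus is small compared with $\omega(r)$ once $s$ is large enough. We choose the weights so that the fine scales together outweigh the few scales near $r$.

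**Lemma 3.4.** Let $\varepsilon=1/(20d\kappa)$. Suppose that a multiscale space satisfies, for all $j\ge J$,
$$\omega(s_{j+1})\le\tfrac12\,\omega(s_j),\qquad \frac{\omega(s_{j+1})}{s_{j+1}}\ge2\,\frac{\omega(s_j)}{s_j},\qquad p_j\le\varepsilon T_j .\tag{2}$$
Then there is $\delta_0\in(0,\infty]$, infinite when $J=0$, with the following property. For every $R$, every $o\in\operatorname{supp}R$, every $\delta$-spike $g$ at $o$ with $\delta\le\delta_0$, and every $x\ne o$,
$$U_g(o)-U_g(x)\ge\tfrac12\,\omega(r)\,T(r),\qquad r=\min(|x-o|,\delta).$$

Appendix A.1 contains the proof. Every peaked kernel is a mixture of spikes, which leads to the main result.

**Theorem 3.5.** For every dimension $d$, sharp modulus $\omega$, and $\kappa\ge1$, there is a multiscale partition space with the following property. For every prior $R$, every $o\in\operatorname{supp}R$, and every $\alpha\in(0,1)$, every $(\omega,\kappa)$-peaked kernel satisfies PE for the PTNE mechanism.

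For $\omega(r)=\sqrt r$, one may take $s_j=4^{-j}$ and $p_j=\varepsilon(1-\varepsilon)^j$. For narrow kernels, the Center need not know the exponent of the cusp or the factor $\kappa$.

**Theorem 3.6.** Fix $\eta\in(0,1)$ and use $\Psi_\eta$. For all $\gamma\in(0,1)$ and $\kappa\ge1$ there is $\delta_0=\delta_0(d,\eta,\gamma,\kappa)>0$ such that, for all $R$, $o\in\operatorname{supp}R$, and $\alpha$, every $(r^\gamma,\kappa)$-peaked kernel of width at most $\delta_0$ satisfies PE.

Both theorems are proved in Appendix A.2.

## 4 Analysis of Update Processes

### 4.1 Kernels of Fixed Shape

Definition 3.3 refers to $R$, but an Agent need not consult $R$ or the bins to form a peaked kernel.

**Proposition 4.1.** Let $0<\gamma<1$, and let $k$ be measurable with $(1-\kappa|v|^\gamma)_+\le k(v)\le(1-|v|^\gamma)_+$. Suppose $R$ has a density $f$ with $\log f$ Lipschitz near $o$. For all small $\delta$, the kernel with Lebesgue density proportional to $k((y-o)/\delta)$ is $(r^\gamma,2\kappa+1)$-peaked, with width $2^{1/\gamma}\delta$.

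See Appendix B.1 for the proof. Ordinary kernel density updates with a cusped shape are therefore truthful under $\Psi_\eta$ once the bandwidth is small.

Small bandwidths are also what learning requires. By RF (Corollary 4.9), equally weighted additive updates on i.i.d. samples converge in distribution to $\Phi$ if the kernels are continuous and supported on balls around the samples whose radii tend to zero.

### 4.2 Private Priors

Incentive-compatibility in RF presumes $\pi=R$. The margin in Lemma 3.4 lets us drop this assumption.

**Theorem 4.2.** Fix $d$, $\eta,\gamma,\alpha\in(0,1)$, $\kappa\ge1$, and $H,M>0$. There is $\delta_1>0$ for which the following holds. Let $R$ have Lebesgue density at most $M$, let $o\in\operatorname{supp}R$, and let the Agent's prior be $\pi=qR$, where
$$|q(y)-q(o)|\le H\min(1,|y-o|^\gamma)\qquad\text{for all }y.$$
If $K_o$ is $(r^\gamma,\kappa)$-peaked with width at most $\delta_1$, then PTNE on $\Psi_\eta$ is strictly truthful for $(1-\alpha)\pi+\alpha K_o$.

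Appendix B.2 gives the proof. The constant $H$ need not be small, and the mechanism does not depend on it.

### 4.3 Bayesian Updates

PE concerns one belief at a time. For an equilibrium under a common prior, all the beliefs must come from one joint distribution.

**Definition 4.3.** An update is *Bayesian* if there is a random distribution $\Phi$ such that, for $X,Y$ drawn independently from $\Phi$, the law of $X$ is $R$ and $\pi_o$ is the conditional law of $Y$ given $X=o$.

The point-mass kernel of RF is Bayesian, as it arises from a Dirichlet process (Ferguson 1973), but it predicts exact ties. We ask whether continuous kernels can be both Bayesian and truthful.

**Failing PE at one scale.**

**Theorem 4.4.** Let $R$ have a positive continuous density on $\mathbb R^d$, and use a regular partition space. There is $\delta>0$ such that no Bayesian additive update with continuous kernels supported on $B(o,\delta)$ satisfies PE at $R$-almost every $o$.

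The proof appears in Appendix B.3. In particular, the narrow pyramids of RF are not Bayesian, and no other choice of narrow continuous kernel repairs this.

**Satisfying PE at many scales.**

**Theorem 4.5.** For every $\gamma\in(0,1)$ there is $\kappa=\kappa(d,\gamma)$ with the following property. For every $R$ with a positive continuous density on $\mathbb R^d$, every $\alpha\in(0,1)$, and every $\delta>0$, there is a Bayesian additive update with weight $\alpha$ whose kernel at every $o$ is continuous, $(r^\gamma,\kappa)$-peaked, and of width $\delta$.

We construct the update in Appendix B.4. If the other Agents are honest, an Agent's Peer report has conditional law $\pi_o$. Hence honesty is a strict Bayes-Nash equilibrium, for any number $n\ge2$ of Agents, on the space of Theorem 3.5. The same holds on $\Psi_\eta$ for small $\delta$.

Together, Theorems 4.4 and 4.5 show that Theorems 3.5 and 3.6 fail for regular spaces. The change of partition space is therefore necessary.

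## 5 Limits of Minimal Mechanisms

In this section $R$ is atomless and its support contains a nondegenerate line segment. Fix $\kappa>1$, $\alpha\in(0,1)$, $\delta>0$, and a modulus $\omega$, all of which the Center may know. Call $\tau$ *robustly truthful* if, for every $o\in\operatorname{supp}R$:

- $\tau(o,\cdot)\in L^1(R)$, as it must be for honest Agents to have finite expected payments;
- $\tau$ is strictly truthful for $(1-\alpha)R+\alpha K_o$ whenever $K_o$ is $(\omega,\kappa)$-peaked with width $\delta$.

No regularity in the report is assumed.

### 5.1 The Threshold

**Theorem 5.1.** A robustly truthful minimal mechanism exists if and only if $\omega$ is sharp.

Thus multiscale PTNE succeeds on every peaked class on which any minimal mechanism does. For $\omega(r)=r$, no mechanism tolerates a distortion $\kappa>1$, however close to one.

### 5.2 Payment Stability

RF observe in simulations that small bins increase the variance of payments, and our bins are arbitrarily small. In two or more dimensions, heavy tails cannot be avoided.

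**Theorem 5.2.** Suppose also that $d\ge2$ and $R$ has a bounded density. For every robustly truthful $\tau$ there is $o\in\operatorname{supp}R$ with $\tau(o,\cdot)\notin L^2(R)$. An honest Agent observing $o$ then has a payment of infinite variance.

Appendix C proves both theorems.

## 6 Conclusion

Randomizing the bin size turns the existence of a fitted truthful kernel into truthfulness for a whole class of kernels. It also accommodates private priors and Bayesian Agents with continuous beliefs. The class must have cusped peaks, and for $d\ge2$ the payments must have heavy tails; both restrictions apply to all minimal mechanisms. We have not addressed dishonest equilibria, which PTNE inherits from the Peer Truth Serum, or mechanisms that consult many Peers.

## A Multiscale Peer Neighborhood Mechanisms

### A.1 The Incentive Margin

*Proof of Lemma 3.4.* Let $A_g(x)$ be the $R$-average of $g$ over $\beta(x)$, or zero if the bin is null. Let $D(s)$ be the expectation of $A_g(o)-A_g(x)$ under the regular space of side $s$, and put $h=\omega(\delta)$.

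*One scale.* Almost surely $o$ is interior to its bin, so $R(\beta(o))>0$. All points of that bin are within $s$ of $o$, so $A_g(o)\ge h-\kappa\omega(s)$.

If $s\le r$, all points of $\beta(x)$ are at distance at least $r-s$ from $o$. Hence $A_g(x)\le h-\omega(r-s)\le h-\omega(r)+\omega(s)$, and
$$D(s)\ge\omega(r)-2\kappa\,\omega(s)\qquad(s\le r).\tag{3}$$

For any $s$, the event $B(o,r)\not\subseteq\beta(o)$ has probability at most $2dr/s$, by a union bound over the coordinates. On this event $A_g(o)-A_g(x)\ge-\kappa\omega(s)$, because $g\le h$. Off this event there are two cases:

- If $x\in\beta(o)$, the difference is zero.
- If $x\notin\beta(o)$, then $|x-o|>r$, so $r=\delta$. Then $g$ vanishes outside $\beta(o)$, and the difference is nonnegative.

Therefore
$$D(s)\ge-2d\kappa\,r\,\omega(s)/s.\tag{4}$$

*Fine scales.* Let $n$ be the least index with $s_n\le r$, so that $T(r)=T_n$. If $J>0$, we will choose $\delta_0$ so that $n>J$. For $j\ge n$, condition (2) gives $\omega(s_j)\le2^{n-j}\omega(r)$ and $p_j\le\varepsilon T_n$. By (3),
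$$\sum_{j\ge n}p_jD(s_j)\ge(1-4\kappa\varepsilon)\,\omega(r)T_n\ge\tfrac45\,\omega(r)T_n .\tag{5}$$

*Coarse scales.* We claim that
$$\sum_{j<n}p_j\cdot2d\kappa\,r\,\frac{\omega(s_j)}{s_j}\le\tfrac3{10}\,\omega(r)T_n .\tag{6}$$
For $j\ge J$ we have $T_{j+1}\ge(1-\varepsilon)T_j$. So for $j=n-i\ge J$ with $i\ge1$,
$$p_j\le\varepsilon(1-\varepsilon)^{-i}T_n,\qquad r\,\frac{\omega(s_j)}{s_j}\le2^{1-i}\,r\,\frac{\omega(s_{n-1})}{s_{n-1}}\le2^{1-i}\omega(r).$$
These terms of (6) sum to at most
$$\frac{4d\kappa\varepsilon}{1-2\varepsilon}\,\omega(r)T_n\le\tfrac14\,\omega(r)T_n.$$
If $J=0$, this proves (6) for every $\delta$.

If $J>0$, the terms with $j<J$ sum to at most
$$2d\kappa\,r\,\frac{\omega(s_J)}{s_J}\le4d\kappa\,2^{J-n}\omega(r)\le\frac{4d\kappa}{T_J}\,(2-2\varepsilon)^{J-n}\,\omega(r)T_n .$$
Choose $n_0>J$ so that the coefficient of $\omega(r)T_n$ is at most $1/20$ for all $n\ge n_0$, and set $\delta_0=s_{n_0}$. Then $r\le\delta_0$ forces $n\ge n_0$, and (6) follows.

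Combining (4), (5), and (6) proves the lemma. ∎

### A.2 Incentive-Compatibility

*Proof of Theorems 3.5 and 3.6.* We first check (2).

For Theorem 3.5, we have $\omega(s)\to0$ and $\omega(s)/s\to\infty$ as $s\to0$. We can therefore choose each $s_{j+1}$ small enough to satisfy the first two inequalities. With $p_j=\varepsilon(1-\varepsilon)^j$ we have $p_j=\varepsilon T_j$, so (2) holds with $J=0$.

For Theorem 3.6, we have $s_{j+1}/s_j=2^{-(2j+1)}$, and $p_j/T_j=1/(j+1)$ for $j\ge1$. So (2) holds as soon as $(2j+1)\min(\gamma,1-\gamma)\ge1$ and $j+1\ge20d\kappa$.

In each case take $\delta_0$ from Lemma 3.4, and let $K_o=gR$ be a kernel as in the theorem. Since $\varphi$ is continuous, convex, and tends to zero,
$$\varphi(t)=\int_{(0,\infty)}(h-t)_+\,\mu(dh),$$
where $\mu\neq0$ is its second derivative as a measure. In Theorem 3.6, $\mu$ is carried by $(0,\omega(\delta_0)]$.

Abbreviate $t_y=\omega(|y-o|)$. Choose a measurable $\theta(y)\in[0,1]$ with $g(y)=\theta(y)\varphi(t_y)+(1-\theta(y))\varphi(\kappa t_y)$, and set
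$$g_h(y)=\theta(y)(h-t_y)_++(1-\theta(y))(h-\kappa t_y)_+ .$$
Each $g_h$ is an $\omega^{-1}(h)$-spike, and $g=\int g_h\,\mu(dh)$. By Tonelli's theorem,
$$U_g=\int U_{g_h}\,\mu(dh)\le\varphi(0)<\infty.$$
Lemma 3.4 now gives $U_g(o)>U_g(x)$ for all $x\ne o$. Finally, $U_R(x)\le1=U_R(o)$, so $U_{\pi_o}=(1-\alpha)U_R+\alpha U_g$ is uniquely maximized at $o$. ∎

## B Analysis of Update Processes

### B.1 Kernels of Fixed Shape

*Proof of Proposition 4.1.* The density relative to $R$ is proportional to $g(y)=k((y-o)/\delta)f(o)/f(y)$. Put $t=(|y-o|/\delta)^\gamma$. For small $\delta$ and $t\le1$, we have $|\log f(y)-\log f(o)|\le|y-o|/(2\delta)\le t/2$. Using $e^{-t/2}\ge1-t/2$, we get
$$\big(1-(\kappa+\tfrac12)t\big)_+\le(1-\kappa t)_+\,e^{-t/2}\le g(y)\le(1-t)\,e^{t/2}\le1-\tfrac t2 .$$
For $t>1$, both $g$ and the leftmost expression vanish. Take $\varphi(u)$ proportional to $(1-u/(2\delta^\gamma))_+$. ∎

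### B.2 Private Priors

*Proof of Theorem 4.2.* By the decomposition in Appendix A.2, $K_o$ is a probability mixture of normalized spikes. It suffices to treat one $\delta$-spike $g$, where $\delta\le\delta_1<\min(1,\delta_0)$.

Fix $x\ne o$, and put $\omega(s)=s^\gamma$ and $r=\min(|x-o|,\delta)$. Since $\int g\,dR\le M(2\delta)^d\omega(\delta)$, Lemma 3.4 gives
$$\alpha\big(U_{K_o}(o)-U_{K_o}(x)\big)\ge\frac{\alpha\,\omega(r)\,T(r)}{2M(2\delta)^d\,\omega(\delta)} .\tag{7}$$
We show that the right side exceeds $U_q(x)-U_q(o)$.

Suppose $|x-o|\le\delta$. At side $s$,
$$A_q(x)-A_q(o)\le H\omega(r+s)+H\omega(s)\le3H\omega(\max(r,s)).$$
This also holds if $\beta(x)$ is null, because $q(o)\ge0$. The difference vanishes unless $x$ and $o$ lie in different bins, which has probability at most $2dr/s$. Summing over the scales and applying (6),
$$U_q(x)-U_q(o)\le3H\big(1+\tfrac3{10}\big)\,\omega(r)T(r).$$
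For small $\delta$ this is less than the right side of (7).

Suppose $|x-o|>\delta$. Then $r=\delta$ and $U_q(x)-U_q(o)\le2H$. Since $T(\delta)=\eta/\lceil\sqrt{\log_2(1/\delta)}\,\rceil$, the right side of (7) tends to infinity as $\delta\to0$.

In both cases the required bound on $\delta$ depends only on the fixed parameters. ∎

### B.3 Failing PE at One Scale

*Proof of Theorem 4.4.* Let $C=[-\frac12,\frac12)^d$ and $\rho(z)=R(z+C)$, which is positive and continuous. Suppose that updates of the stated kind satisfy PE almost everywhere for a sequence $\delta\to0$. Since $U_R\equiv1$, PE says that $o$ maximizes
$$U_{K_o}(x)=\int_{x-C}\frac{K_o(z+C)}{\rho(z)}\,dz .$$

The integrand is continuous because $K_o$ has a continuous CDF. So the derivative in $x_1$ exists and vanishes at $o$. This means that the integrand has equal integrals over the two faces
$$F_\pm(o)=\{z:\ z_1=o_1\pm\tfrac12,\ |z_i-o_i|\le\tfrac12\text{ for }i\ge2\},$$
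which is the bin edge condition of RF. For $d=1$ these integrals are point evaluations.

Put $a_\pm(o)=\int_{F_\pm(o)}1/\rho$ and $P(o)=K_o\{y:y_1>o_1\}$. For $\delta<1/2$, the quantity $K_o(z+C)$ equals $P(o)$ on $F_+$ and $1-P(o)$ on $F_-$, except on a part of each face of area at most $2d\delta$. Hence $Pa_+-(1-P)a_-=O(\delta)$, that is,
$$2P-1=\frac{a_--a_+}{a_-+a_+}+O(\delta)\qquad R\text{-a.e.}\tag{8}$$
On a bounded set, the implied constant depends only on $R$ and that set.

For a Bayesian update, $R(do)\pi_o(dy)$ is symmetric, and therefore so is $R(do)K_o(dy)$. Let $(X,Y)$ have the latter law, and let $A$ be a cube. The event $\{X,Y\in A\}$ contributes zero to the expectation of $\operatorname{sign}(Y_1-X_1)$, so
$$\Big|\int_A(2P-1)\,dR\Big|=\big|\mathbb E[\mathbf 1\{X\in A\}\operatorname{sign}(Y_1-X_1)]\big|\le\Pr(X\in A,\ Y\notin A).$$
The last event forces $X$ to be within $\delta$ of $\partial A$, so its probability tends to zero.

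By (8), the continuous function $(a_--a_+)/(a_-+a_+)$ has $R$-integral zero over every cube. Thus $a_-=a_+$ everywhere. Since $a_+(o)=a_-(o+e_1)$, the sequence $a_-(ne_1)$ is constant in $n$. But $\rho(z)\to0$ as $|z|\to\infty$, so this sequence tends to infinity, a contradiction. ∎

### B.4 Satisfying PE at Many Scales

*Proof of Theorem 4.5.* The distribution $\Phi$ will mix $R$ with a cluster of random position and size. Let $f$ be the density of $R$, and let $\lambda\in(0,1/10]$. All implied constants depend only on $d$ and $\gamma$.

*A measure on cubes.* Define
$$b(z)=\lambda\,\sup\Big\{t\in(0,1]:\ \max_{B(z,t)}f\le2\min_{B(z,t)}f\Big\}.$$
Then $0<b\le\lambda$. Also $b$ is $\lambda$-Lipschitz, because $B(z',t-|z-z'|)\subseteq B(z,t)$. On cubes $Q=B(z,t)$ define
$$\nu(dz\,dt)=b(z)^{-d-\gamma}\,t^{\gamma-1}\,\mathbf 1\{0<t<b(z)\}\,dz\,dt,\qquad Z(y)=\nu\{Q:y\in Q\}.$$

Fix $o$, and write $b=b(o)$ and $b_\pm=b/(1\mp\lambda)$. Suppose $o\in B(z,t)$. If $t<b(z)$, the Lipschitz property gives $b_-\le b(z)\le b_+$. If $t<b_-$, it gives $t<b(z)$. So on cubes containing $o$,
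$$b_+^{-d-\gamma}\,\mathbf 1\{t<b_-\}\le\frac{d\nu}{t^{\gamma-1}dz\,dt}\le b_-^{-d-\gamma}\,\mathbf 1\{t<b_+\}.\tag{9}$$
For given $t$, the centers of these cubes have volume $(2t)^d$. It follows that $Z\asymp1$ and $Z=2^d/(d+\gamma)+O(\lambda)$ everywhere.

Let $r=|y-o|\le3b$. The centers of cubes of radius $t$ that contain $o$ but not $y$ have volume
$$(2t)^d-\prod_i(2t-|y_i-o_i|)_+\asymp t^d\min(1,r/t).\tag{10}$$
By (9), and since $d+\gamma>1$, such cubes have total $\nu$-measure $O(r/b)$. The same holds with $o$ and $y$ exchanged, as $b(y)\ge0.7b$. Hence
$$|Z(y)-Z(o)|=O\big(\min(\lambda,r/b)\big)=O\big(\lambda^{1-\gamma}(r/b)^\gamma\big).\tag{11}$$

*The Bayesian model.* Put $m_Q=\int_Q Z^{-1}dR$, and let $P_Q$ have density $\mathbf 1_Q/(m_QZ)$ relative to $R$. By Tonelli's theorem, $m_Q\,\nu(dQ)$ is a probability measure. Draw $Q$ from it, and set
$$\Phi=(1-\sqrt\alpha)\,R+\sqrt\alpha\,P_Q .$$
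Then $\mathbb EP_Q=R$, and therefore
$$\mathbb E[\Phi\otimes\Phi]=(1-\alpha)\,R\otimes R+\alpha\,\mathbb E[P_Q\otimes P_Q].$$
The Bayesian update is thus additive, with kernel $K_o=gR$ given by
$$g(y)=\frac{G(y)}{Z(o)Z(y)},\qquad G(y)=\int\frac{\mathbf 1\{o,y\in Q\}}{m_Q}\,\nu(dQ).$$
This kernel is absolutely continuous, and $\int g\,dR=1$ for every $o$.

*The peak.* On the cubes involved, $m_Q\asymp f(o)t^d$. By (9), $G(o)\asymp b^{-d}/f(o)$, and $G(y)=0$ when $|y-o|>3b$.

For $r=|y-o|\le3b$, both integrals $\int_0^{b_\pm}t^{\gamma-1}\min(1,r/t)\,dt$ lie between $(r/4)^\gamma/\gamma$ and $r^\gamma/(\gamma(1-\gamma))$. So (9) and (10) give $1-G(y)/G(o)\asymp(r/b)^\gamma$. Now write
$$1-\frac{g(y)}{g(o)}=\Big(1-\frac{G(y)}{G(o)}\Big)+\frac{G(y)}{G(o)}\Big(1-\frac{Z(o)}{Z(y)}\Big).$$
By (11), the second term is at most half the first in absolute value once $\lambda$ is small in terms of $d$ and $\gamma$. There are then constants $0<c_1\le1\le c_2$, depending only on $d$ and $\gamma$, with
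$$c_1(r/b)^\gamma\le1-g(y)/g(o)\le c_2(r/b)^\gamma\qquad(r\le3b).$$
For $r>3b$ we have $g(y)=0$ and $c_2(r/b)^\gamma>1$. Therefore Definition 3.3 holds with
$$\varphi(u)=g(o)\,(1-c_1b^{-\gamma}u)_+,\qquad\kappa=c_2/c_1.$$
The width is $c_1^{-1/\gamma}b\le c_1^{-1/\gamma}\lambda$, which is at most $\delta$ for small $\lambda$. ∎

## C Limits of Minimal Mechanisms

*Proof of Theorems 5.1 and 5.2.* If $\omega$ is sharp, Theorem 3.5 supplies a robustly truthful mechanism, since PTNE payments are nonnegative and $\int\tau(x,\cdot)\,dR\le1$.

For the negative statements, suppose that $\tau$ is robustly truthful and that one of the following holds.

- **(i)** $\omega$ is not sharp. Put $\mathcal X=L^1(R)$.
- **(ii)** $d\ge2$, $R$ has a bounded density, and $\tau(o,\cdot)\in L^2(R)$ for all $o\in\operatorname{supp}R$. Put $\mathcal X=L^2(R)$.

We derive a contradiction. Write $\|\cdot\|$ for the norm of the separable space $\mathcal X$, and $\langle v,g\rangle=\int vg\,dR$. Define
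$$\tau_x=\alpha\,\tau(x,\cdot)+(1-\alpha)\int\tau(x,y)\,R(dy)\ \in\mathcal X .$$
When the kernel is a normalized spike $g$, the report $x$ earns $\langle\tau_x,g\rangle/\langle1,g\rangle$. So for distinct $o,x\in\operatorname{supp}R$,
$$\langle\tau_o-\tau_x,g\rangle>0\qquad\text{for every $\delta$-spike $g$ at }o.\tag{12}$$
With the envelopes (1), put $m_o=(u_o+\ell_o)/2$ and $w_o=(u_o-\ell_o)/2$. Since $\kappa>1$, we have $w_o(y)>0$ whenever $0<|y-o|<\delta$.

*Step 1: a basic inequality.* There is a constant $\Lambda$ such that
$$|\langle v,m_o-m_x\rangle|\le\Lambda|o-x|\,\|v\|\qquad(v\in\mathcal X).\tag{13}$$
In case (i) this holds because a modulus that is not sharp is Lipschitz.

In case (ii), the gradient of $m_0$ has length at most $\kappa\omega'(|y|)$ almost everywhere, and it vanishes for $|y|>\delta$. Concavity gives $r\omega'(r)\le\omega(r)$, so
$$\int_0^\delta\omega'(r)^2r^{d-1}dr\le\delta^{d-2}\int_0^\delta\omega'\omega\,dr<\infty .$$
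The Lipschitz functions $\min(m_0,h-1/n)$, for large $n$, therefore have gradients bounded in $L^2(\mathbb R^d)$. Translating any of them by $o-x$ changes it by $O(|o-x|)$ in $L^2(\mathbb R^d)$, uniformly in $n$. Letting $n\to\infty$ gives the same bound for $m_0$. The bounded density of $R$ and the Cauchy-Schwarz inequality now give (13).

Let $\Delta=\tau_o-\tau_x$. We add two opposite incentive constraints, as in the usual monotonicity argument (Rochet 1987). Apply (12) to the spike $m_o-w_o\operatorname{sign}\Delta$ at $o$, and to the spike $m_x$ at $x$. This gives $\langle|\Delta|,w_o\rangle\le\langle\Delta,m_o\rangle$ and $\langle\Delta,m_x\rangle\le0$. By (13),
$$\langle|\tau_o-\tau_x|,w_o\rangle\le\Lambda|o-x|\,\|\tau_o-\tau_x\|.\tag{14}$$

*Step 2: a good interval.* Identify a segment in $\operatorname{supp}R$ isometrically with a real interval. The sets $\{t:\|\tau_t\|\le N\}$, $N\in\mathbb N$, cover it. By Baire's theorem one of them, $E$, is dense in a nondegenerate closed subinterval $I=[a_0,b_0]$.

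Define $\delta'<\delta$ by $\kappa\omega(\delta')=h$, and shrink $I$ to have length less than $\delta-\delta'$. Put
$$W=\{y:\ |y-t|<\delta\text{ for all }t\in I\}.$$
Then $W$ contains $I$ and the support of $\ell_t$ for every $t\in I$.

*Step 3: for $a<b$ in $I$, we have $\tau_a=\tau_b$ $R$-almost everywhere on $W\setminus[a,b]$.* Let $S\subseteq W\setminus[a,b]$ be compact, and put $F(t)=\int_S\tau_t\,dR$. By compactness, $w_t(y)\ge c>0$ for $t\in[a,b]$ and $y\in S$. So (14) gives
$$|F(t)-F(t')|\le(\Lambda/c)\,|t-t'|\,\|\tau_t-\tau_{t'}\|\qquad(t,t'\in[a,b]).\tag{15}$$
Thus $F$ is Lipschitz on $E\cap[a,b]$. For any fixed $t$, (15) also shows that $F(t')\to F(t)$ as $t'\to t$ within $E$. Hence $F$ is Lipschitz on all of $[a,b]$.

The graph $\{(t,\tau_t):t\in[a,b]\}$ lies in a separable metric space, so it has at most countably many isolated points. At every other $t$ there are $t_n\ne t$ with $t_n\to t$ and $\|\tau_{t_n}-\tau_t\|\to0$. By (15), $F'(t)=0$ at such a point if the derivative exists.

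A Lipschitz function whose derivative vanishes almost everywhere is constant, so $F(a)=F(b)$. As $S$ was arbitrary, the claim follows by inner regularity.

*Step 4: the interval itself.* Let $\sigma$ be the finite signed measure $(\tau_{a_0}-\tau_{b_0})R$ restricted to $I$. Fix $a<b$ in $I$, and apply Step 3 to $[a_0,a]$, $[a,b]$, and $[b,b_0]$. Since $R$ is atomless, $(\tau_a-\tau_b)R$ agrees on $W$ with $\sigma$ restricted to $[a,b]$. Then (12), for the spikes $\ell_a$ and $\ell_b$, reads
$$\int_{[a,b]}\ell_a\,d\sigma>0>\int_{[a,b]}\ell_b\,d\sigma .\tag{16}$$
On $[a,b]$ both integrands are within $\kappa\omega(b-a)$ of $h$. Therefore
$$h\,|\sigma([a,b])|\le\kappa\,\omega(b-a)\,|\sigma|([a,b]).$$
Apply this to $n$ equal pieces of $[a,b]$ and add the results:
$$h\,|\sigma([a,b])|\le\kappa\,\omega\big((b-a)/n\big)\,|\sigma|(I)\longrightarrow0 .$$
So $\sigma$ vanishes on all intervals, and hence $\sigma=0$. This contradicts (16).

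Case (i) completes Theorem 5.1. Case (ii) gives Theorem 5.2, where the claim about variance follows from $\pi_o\ge(1-\alpha)R$. ∎
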